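# How Much Must a Shortfall Cost? Tight Bounds for Truthful Emergency Demand Response with Finite Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In emergency demand response (EDR), a colocation operator buys energy reductions from single-minded tenants and covers the rest of its target from backup storage at unit cost $\alpha$. The known truthful FPTAS allows private sizes by assuming that a tenant who cannot deliver suffers an infinite loss. We ask what a finite penalty can achieve. In our model, a winner who falls short forfeits $\kappa$ times the corresponding share of its reward and pays a fine of $\tau\alpha$ per missing unit. Losers are paid nothing, and no contract exceeds the size that was bid. We prove that the infimum of the approximation ratios of deterministic truthful mechanisms is
$$\max\{1,\ 2-\tau,\ (1-\kappa)/\tau\},$$
where the last term is dropped if $\kappa\ge1$ and is infinite if $\kappa<1$ and $\tau=0$. The lower bound needs only two tenants and no complexity assumption. Whenever the ratio is finite, our mechanism attains it within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. In particular, billing a tenant for the backup energy that its shortfall causes suffices for a truthful FPTAS, and no smaller fine does. We also determine how the ratio depends on the largest tenant cost. Finally, with many tenants, universally truthful randomization can improve the worst-case ratio by a factor of at most $9/8$.

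**Index Terms:** Emergency Demand Response; Shortfall Penalty; Knapsack Problem; Mechanism Design; Reverse Auction

## I. Introduction

During a grid emergency, a colocation data center must cut its consumption by a prescribed amount. The servers belong to the tenants, so the operator holds a reverse auction. Each tenant declares how much it can shed and at what cost, and expensive backup energy storage (BES) supplies whatever the winners do not. Minimizing the resulting social cost is known as the MEDR problem. Zhang et al. [2] gave a 2-approximation that is truthful in expectation. Chen et al. [1], building on Briest, Krysta and Vöcking [3], presented a deterministic truthful FPTAS in which both costs and sizes are private.

In [1], a tenant never overstates its size because an allocation above its capacity has infinite cost. An operator, however, can only meter the reduction and settle according to a contract. Two natural instruments are to withhold part of the reward and to charge a fine per missing unit. With these, even the VCG mechanism can be manipulated.

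For example, let the target be 100 units and let BES cost 100 per unit. Tenant 1 can shed 99 units at cost 10, and tenant 2 can shed 100 units at cost 100. VCG selects tenant 2. If tenant 1 claims 100 units, it wins a reward of 100 instead. Paid pro rata, it keeps 99, and the lie is profitable under any fine below 89 per unit.

We therefore ask how the achievable efficiency depends on the penalty. Let $\kappa$ be the forfeiture rate, with $\kappa=1$ meaning pro-rata payment, and let $\tau$ be the fine divided by the BES price. We consider mechanisms that pay losers nothing and contract no tenant beyond its bid. For $0<\sigma\le 1$, define
$$\rho(\kappa,\tau,\sigma)=\max\Big\{1,\ 1+(1-\tau)\sigma,\ \frac{1-\kappa}{\tau}\Big\}.\tag{1}$$
The last term is read as $0$ if $\kappa\ge1$, and as $\infty$ if $\kappa<1$ and $\tau=0$.

Our main result is that (1) is the optimal deterministic ratio, up to an arbitrarily small $\epsilon$. The value $\sigma=1$ corresponds to all instances. A smaller $\sigma$ corresponds to instances in which no tenant's cost exceeds $\sigma$ times the optimum. When (1) is finite, one fully polynomial mechanism attains it for all $\sigma$ at once. This has three consequences.

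- A fine equal to the BES price permits a truthful FPTAS, even with no forfeiture. This removes the infinite-penalty assumption of [1].
- Any smaller fine rules out an approximation scheme, however large $\kappa$ is.
- Under pro-rata payment, the worst-case ratio falls linearly from 2 to 1 as the fine rises from zero to the BES price.

The mechanism combines two kinds of prices. A fine protects prices that grow slowly with the declared size, and we design an FPTAS that has such prices. Forfeiture protects prices whose rate per unit does not grow with the size, and the primal-dual algorithm of Carnes and Shmoys [4] yields those. We accept the winners of both procedures and show that their costs do not simply add up.

Section II defines the model. Section III presents the mechanism, and Section IV shows how to compute it. Section V proves the lower bounds. Section VI discusses earlier work, and Section VII concludes.

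## II. Problem Statement

There are $n$ tenants, a reduction target $W>0$ and a BES price $\alpha>0$. We measure all energy at the grid meter, so the power usage effectiveness factor of [1] is absorbed into the sizes. We write $z^+=\max\{z,0\}$ and $s(S)=\sum_{i\in S}s_i$, and likewise for other quantities.

Tenant $i$ has a private type $(e_i,c_i)\in\mathbb R_{\ge0}^2$. It can deliver any amount in $(0,e_i]$ at cost $c_i$, or nothing at no cost. It submits one bid $(s_i,b_i)$, and abstains by bidding $(0,0)$. The bids of the other tenants are denoted by $B_{-i}$.

A mechanism gives each tenant a contract $(x_i,p_i)$ with $0\le x_i\le s_i$. The tenant is a *winner* if $x_i>0$. A loser has $p_i=0$. Without this convention, a large retainer paid to everyone and then exposed to forfeiture would be a fine in disguise.

The settlement rule has a forfeiture rate $\kappa\ge0$ and a fine $\beta=\tau\alpha\ge0$. A winner with contract $(x,p)$ that delivers $z\le x$ receives
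$$p-\kappa p\,\frac{x-z}{x}-\beta(x-z).\tag{2}$$
Its utility is this amount minus its cost.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for every tenant, type and $B_{-i}$, bidding the true type and delivering in full maximizes utility over all bids and all feasible deliveries. A randomized mechanism is *universally truthful* if it is a distribution over truthful deterministic mechanisms.

Abstention yields zero, so a truthful mechanism is individually rational. Since every bid is a possible type, every winner has $p_i\ge b_i$. Replacing (2) by its positive part would not change which mechanisms are truthful, so our results also hold if the operator can never collect money from a tenant.

Under truthful bids, the *social cost* is the total cost of the winners plus $\alpha(W-\sum_i x_i)^+$. Its minimum is
$$OPT=\min_S\ \big\{c(S)+\alpha(W-e(S))^+\big\}.$$
A mechanism has ratio $R$ on a class of instances if its social cost, or expected social cost, is at most $R\cdot OPT$ on each of them.

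**Definition 2 (Cost share).** Let $c_{\max}=\max_i c_i$. For $0<\sigma\le1$, the class $\mathcal I_\sigma$ consists of the instances with $\min\{c_{\max},OPT\}\le\sigma\cdot OPT$. Thus $\mathcal I_1$ contains every instance.

## III. A Truthful Mechanism for Finite Penalties

In this section $\rho$ is finite and $0<\epsilon\le1$. Raising a penalty rate preserves truthfulness, and capping $\kappa$ and $\tau$ at 1 does not change (1). We may therefore assume $\kappa\le1$ and $\beta\le\alpha$.

Put $\lambda=\alpha$ if $\kappa=1$, and $\lambda=\min\{\alpha,\beta/(1-\kappa)\}$ otherwise. Then $\lambda>0$ and
$$\beta\le\lambda\le\alpha,\qquad(1-\kappa)\lambda\le\beta,\qquad\frac\alpha\lambda=\max\Big\{1,\frac{1-\kappa}{\tau}\Big\}.\tag{3}$$
Bids of size zero are discarded, and every winner will be contracted for $x_i=s_i$.

### A. Safe Prices

**Definition 3 (Safe price).** A function $\theta:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *safe* if it is nondecreasing, $\theta(0)=0$, and
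$$\theta(s)-(s-z)\Big(\beta+\kappa\frac{\theta(s)}s\Big)\le\theta(z)\qquad\text{for all }0\le z<s.\tag{4}$$

**Lemma 1.** *Suppose that for every $i$ and $B_{-i}$ there is a safe $\theta$ such that tenant $i$ wins if $b_i<\theta(s_i)$, loses if $b_i>\theta(s_i)$, and receives the contract $(s_i,\theta(s_i))$ whenever it wins. Then the mechanism is truthful.*

*Proof.* Truthful behavior yields $(\theta(e_i)-c_i)^+$. Suppose that the tenant instead wins with size $s$ and delivers $z\le\min\{s,e_i\}$. By (2) and (4), it receives at most $\theta(z)$. Its utility is therefore at most $0$ if $z=0$, and at most $\theta(e_i)-c_i$ otherwise. ∎

**Lemma 2.** *A nondecreasing function $\theta$ with $\theta(0)=0$ is safe in each of the following cases:*

1. *$\theta$ is $\beta$-Lipschitz;*
2. *$\theta(s)/s$ is nonincreasing and at most $\lambda$ for $s>0$;*
3. *$\theta$ is the pointwise maximum of two safe functions.*

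*Proof.* Case 1 is immediate. In case 2, $\theta(z)\ge z\theta(s)/s$, so
$$\theta(s)-\theta(z)\le(s-z)\frac{\theta(s)}s\le(s-z)\Big(\kappa\frac{\theta(s)}s+(1-\kappa)\lambda\Big),$$
and (3) gives (4). In case 3, apply (4) to the function that attains the maximum at $s$. Its value at $z$ is at most $\theta(z)$. ∎

### B. Dynamic Programming with Lipschitz Prices

The first stage acts as if BES cost only $\beta$. Put $v_i=\beta s_i-b_i$. The objective of this stage is
$$H(S)=b(S)+\beta(W-s(S))^+=\max\{b(S),\ \beta W-v(S)\}.\tag{5}$$
We round the first entry of the maximum and keep the second exact.

Fix $N=\lceil n(1+\epsilon)/\epsilon\rceil$. This number stays the same when we rerun the algorithm without a tenant. For a budget $L\ge0$, let $q_i(L)$ be the least integer $q\ge0$ with $b_i\le qL/N$, or $\infty$ if there is none. For $h=0,\dots,N$, define
$$V(L,h)=\max\Big\{v(S):\sum_{i\in S}q_i(L)\le h\Big\}.$$
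As a function of $L$, this is a nonnegative, nondecreasing, right-continuous step function. It can jump only at the points $Nb_i/q$ with $1\le q\le N$. Hence the minimum in Algorithm 1 exists.

> **Algorithm 1: First stage**
>
> 1. Find the least $L^*\ge0$ with $L^*+V(L^*,N)\ge\beta W$.
> 2. Return a set $S^*$ attaining $V(L^*,N)$. Break ties by minimizing $\sum_{i\in S^*}2^i$.

**Lemma 3.** *Algorithm 1 has the following properties.*

1. *$H(S^*)\le(1+\epsilon)\min_SH(S)$.*
2. *Every $i\in S^*$ has $b_i\le\beta s_i$.*
3. *If $i\notin S^*$, then deleting tenant $i$ does not change the output.*

*Proof.* Let $O$ minimize $H$, and put $L=(1+\epsilon)H(O)$. If $L>0$, then
$$\sum_{i\in O}q_i(L)\le\frac{N\,b(O)}L+n\le\frac N{1+\epsilon}+n\le N.$$
If $L=0$, the sum is zero. In both cases $L+V(L,N)\ge H(O)+v(O)\ge\beta W$, so $L^*\le L$. The output satisfies $b(S^*)\le L^*$ and $\beta W-v(S^*)\le L^*$. Property 1 now follows from (5).

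Property 2 holds because removing a tenant with $v_i<0$ would increase $v(S^*)$.

Deleting a tenant cannot increase $V$, so it cannot decrease $L^*$. If $i\notin S^*$, then $S^*$ remains available at $L^*$. The budget is therefore unchanged, and so is the preferred maximizer. This proves property 3. ∎

**Lemma 4.** *For every $i$ and $B_{-i}$ there is a safe $\theta_1$ such that $i\in S^*$ if $b_i<\theta_1(s_i)$, and $i\notin S^*$ if $b_i>\theta_1(s_i)$.*

*Proof.* Let $V^0$ and $L^0$ be the table and the budget of the run without $i$. Then $L^*\le L^0$. If $L^*<L^0$, then $i\in S^*$, by the minimality of $L^0$.

If $L^0=0$, no positive bid is selected, and $\theta_1\equiv0$ works. Otherwise let $V^-(h)=\lim_{L\uparrow L^0}V^0(L,h)$. For $q=0,\dots,N$, put
$$m_q=\min\big\{\beta W-L^0-V^-(N-q),\ \ V^0(L^0,N)-V^0(L^0,N-q)\big\}.$$
The first entry is nonnegative because $L+V^0(L,N)<\beta W$ for $L<L^0$. The second is nonnegative because $V^0$ is monotone in $h$. Define
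$$\theta_1(s)=\max_{0\le q\le N}\ \min\big\{qL^0/N,\ (\beta s-m_q)^+\big\}.\tag{6}$$
This function is nondecreasing, $\beta$-Lipschitz and zero at $0$, so it is safe.

Suppose that $b_i<\theta_1(s_i)$. Then some $q$ satisfies $b_i<qL^0/N$ and $v_i>m_q$.

- Suppose $m_q$ equals its first entry. For $L$ slightly below $L^0$, we have $q_i(L)\le q$ and $L+V^0(L,N-q)+v_i>\beta W$. Thus $L^*<L^0$, and $i\in S^*$.
- Suppose $m_q$ equals its second entry. Then $V(L^0,N)\ge V^0(L^0,N-q)+v_i>V^0(L^0,N)$. So $i\in S^*$ if $L^*=L^0$, and we already know this if $L^*<L^0$.

Conversely, suppose that $i\in S^*$, and let $q=q_i(L^*)$. Then $b_i\le qL^0/N$. If $L^*<L^0$, then
$$\beta W\le L^*+v(S^*)\le L^0+v_i+V^-(N-q).$$
If $L^*=L^0$, then
$$V^0(L^0,N)\le v(S^*)\le v_i+V^0(L^0,N-q).$$
In both cases $v_i\ge m_q$, and hence $b_i\le\theta_1(s_i)$. ∎

### C. Completion by an Ascending Clock

The first stage underprices BES, so it may leave an expensive gap. The second stage uses the primal-dual process of [4] with three changes. It stops by time $\lambda$. It refuses any new tenant that costs more than filling the gap from BES. It also counts the first-stage winners toward the target at once, although they enter the residual demand only when the clock reaches them.

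> **Algorithm 2: Second stage**
>
> 1. Set $t=0$, $A=S^*$ and $T=\emptyset$. Every tenant, including those in $S^*$, is uncalled and has credit $\pi_i=0$. Throughout, let $r=W-s(T)$ and $d=(W-s(A))^+$.
> 2. While $d>0$ and $t<\lambda$:
>    - If some uncalled tenant has $\pi_i=b_i$, *call* the one with least index. If $i\in S^*$ or $b_i\le\alpha d$, *accept* it by adding it to $T$ and $A$. Otherwise *refuse* it permanently.
>    - If there is no such tenant, increase $t$ and raise the credit of each uncalled tenant $i$ at rate $\min\{s_i,r\}$, until one of them has $\pi_i=b_i$ or $t=\lambda$.
> 3. Return the set $A$ of winners.

Since $T\subseteq A$, we have $r\ge d>0$ while the loop runs.

**Lemma 5.** *Under truthful bids, the social cost $ALG$ of the output satisfies*
$$ALG\le\max\Big\{(1+\epsilon)OPT+(1-\tau)\min\{c_{\max},OPT\},\ \ \frac\alpha\lambda\,OPT\Big\}.$$

*Proof.* Since $\beta\le\alpha$, Lemma 3 gives $H(S^*)\le(1+\epsilon)OPT$. If $s(S^*)\ge W$, then $ALG=H(S^*)$ and we are done. Assume that $s(S^*)<W$.

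The current cost $b(A)+\alpha d$ never increases. Indeed, an accepted tenant $i\notin S^*$ has $b_i=\pi_i\le ts_i\le\alpha s_i$ and $b_i\le\alpha d$, while it saves $\alpha\min\{s_i,d\}$ in BES cost.

Freeze the run just before the first call of a tenant $j\notin S^*$ with $s_j\ge d$ or $b_j>\alpha d$. If there is no such call, then $d$ stays positive and the run ends at time $\lambda$, and we freeze it there. Let $Z$, $D$ and $t^*$ be the frozen values of $A$, $d$ and $t$. Then $D=W-s(Z)>0$. No tenant has yet been refused, so up to this point $T$ is exactly the set of called tenants. Put $Y=\int_0^{t^*}r(t)\,dt$.

*Step 1: $Y\le OPT$.* Let an optimal solution use a set $O$ of tenants and $y$ units of BES. For $t<t^*$,
$$r(t)\le y+\sum_{i\in O\setminus T(t)}\min\{s_i,r(t)\}.$$
This is clear if some term of the sum equals $r(t)$. Otherwise the right side is $y+s(O\setminus T(t))\ge W-s(T(t))$. Credits never exceed bids, so integration gives $Y\le t^*y+b(O)\le OPT$.

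*Step 2: if $t^*\ge\beta$, then $b(Z)+t^*D=Y$.* For $t<t^*$ we have $T(t)\subseteq Z$, and hence
$$r(t)=D+s(Z\setminus T(t)).$$
Every uncalled member of $Z$ thus gains credit at its full rate $s_i$. Integration gives $Y=t^*D+\sum_{i\in Z}\pi_i(t^*)$. Each member of $Z\setminus S^*$ has been called, so its credit is $b_i$. Each member of $S^*$ has credit $\min\{b_i,t^*s_i\}$, which equals $b_i$ by Lemma 3(2).

*Step 3: $b(Z)+\beta D\le(1+\epsilon)OPT$.* For $t^*\ge\beta$, this follows from Steps 1 and 2. For $t^*<\beta$, each $i\in Z\setminus S^*$ has $b_i\le t^*s_i\le\beta s_i$. Therefore $b(Z)+\beta D\le H(S^*)$.

*Step 4: the final cost.* If there is no tenant $j$ as above, then $t^*=\lambda\ge\beta$. Steps 1 and 2 give
$$ALG=b(Z)+\alpha D\le\frac\alpha\lambda\big(b(Z)+\lambda D\big)\le\frac\alpha\lambda\,OPT.$$

Otherwise, either $j$ is refused because $b_j>\alpha D$, or $j$ is accepted and covers the whole gap. In both cases the current cost after the call is $b(Z)+\mu$, where $\mu=\min\{b_j,\alpha D\}$. Since $b_j=\pi_j\le Y$, we have $\mu\le\min\{c_{\max},OPT\}$. Also $\beta D\ge\tau\mu$. By Step 3,
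$$ALG\le b(Z)+\mu\le(1+\epsilon)OPT-\beta D+\mu\le(1+\epsilon)OPT+(1-\tau)\mu.\qquad∎$$

### D. Payment

Fix $i$ and $B_{-i}$, and run both stages without tenant $i$. Let $t^0$ be the stopping time of this *reference run*. For $t<t^0$, let $r^0(t)$ and $d^0(t)$ be its values of $r$ and $d$ after all calls at time $t$. Define
$$\theta_2(s)=\sup_{0\le t<t^0}\ \min\Big\{\int_0^t\min\{s,r^0(t')\}\,dt',\ \ \alpha d^0(t)\Big\},\tag{7}$$
with $\theta_2\equiv0$ if $t^0=0$.

**Lemma 6.** *The function $\theta_2$ is safe. If $i\notin S^*$, then Algorithm 2 accepts $i$ when $b_i<\theta_2(s_i)$, and does not accept it when $b_i>\theta_2(s_i)$.*

*Proof.* For fixed $t$, the minimum in (7) is a concave nondecreasing function of $s$ that lies between $0$ and $\lambda s$. Its ratio to $s$ is therefore nonincreasing and at most $\lambda$. Both properties of the ratio, as well as monotonicity of the function, pass to the supremum. So $\theta_2$ is safe by Lemma 2(2).

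Let $i\notin S^*$. By Lemma 3(3), the actual run and the reference run start from the same set $S^*$. They agree until $i$ is called, and until then the integral in (7), with $s=s_i$, is the credit of $i$.

If $b_i<\theta_2(s_i)$, then both entries of the minimum exceed $b_i$ at some $t<t^0$. Hence $i$ is called before time $t$. At that moment $\alpha d\ge\alpha d^0(t)>b_i$, so $i$ is accepted.

Conversely, suppose that $i$ is accepted. If $b_i=0$, then $b_i\le\theta_2(s_i)$. Otherwise $i$ is called at a time $\bar t\in(0,t^0]$, when its credit is $b_i$. Acceptance implies $b_i\le\alpha d^0(t)$ for all $t<\bar t$. Letting $t\uparrow\bar t$ in (7) gives $b_i\le\theta_2(s_i)$. ∎

The mechanism $\mathcal M_\epsilon$ runs Algorithms 1 and 2. It gives each winner $i$ the contract
$$x_i=s_i,\qquad p_i=\max\{\theta_1(s_i),\theta_2(s_i)\}.$$

**Theorem 1.** *Suppose that $\tau>0$ or $\kappa\ge1$. The deterministic mechanism $\mathcal M_\epsilon$ is truthful under the settlement rule (2). For every $\sigma\in(0,1]$, its ratio on $\mathcal I_\sigma$ is at most $\rho(\kappa,\tau,\sigma)+\epsilon$. On rational input, it runs in time polynomial in the input size and $1/\epsilon$.*

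*Proof.* The function $\theta=\max\{\theta_1,\theta_2\}$ does not depend on the bid of tenant $i$, and it is safe by Lemma 2(3).

If $b_i>\theta(s_i)$, neither stage selects $i$. If $b_i<\theta(s_i)$ and $i\notin S^*$, then Lemma 4 gives $b_i\ge\theta_1(s_i)$. Hence $b_i<\theta_2(s_i)$, and $i$ wins by Lemma 6. Truthfulness follows from Lemma 1.

The ratio follows from Lemma 5 and (3). The running time is proved in Section IV. ∎

## IV. Implementation

### A. Computing the Winners

For a fixed $L$, the standard knapsack recursion computes $V(L,0),\dots,V(L,N)$ in $O(nN)$ arithmetic operations. To obtain the required tie-breaking, backtrack from tenant $n$ and omit a tenant whenever this preserves the optimum.

Sort $0$ and the at most $nN$ numbers $Nb_i/q$ into a list $L_0<L_1<\cdots$. Use binary search to find the last $L_k$ with $L_k+V(L_k,N)<\beta W$. If there is none, then $L^*=0$. Otherwise $V(\cdot,N)$ is constant on $[L_k,L_{k+1})$, so
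$$L^*=\min\{L_{k+1},\ \beta W-V(L_k,N)\},$$
where a missing $L_{k+1}$ is read as $\infty$.

The clock makes at most $n$ calls and $n+1$ advances, each taking $O(n)$ operations. The winners are thus found in $O(n^2\epsilon^{-1}\log(2n/\epsilon))$ operations.

### B. Computing the Contracts

Each winner needs one reference run. Formula (6) uses two tables, one at $L^0$ and one at the last list point below $L^0$. In (7), $d^0$ is constant during each advance of the clock. The supremum over an advance is obtained by taking the integral to the end of that advance. All contracts therefore take $O(n^3\epsilon^{-1}\log(2n/\epsilon))$ operations.

The numbers have polynomial length. The first stage uses only subset sums and the list points. In the second stage, after the input is scaled to integers, each advance that ends before $\lambda$ multiplies the common denominator of all times and credits by at most one integer $\min\{s_i,r\}\le W$. This completes the proof of Theorem 1.

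## V. Performance Limits

We evaluate $\mathcal M_\epsilon$ by comparing it with every other truthful mechanism. In this section $\kappa,\beta\ge0$ are arbitrary. The competing mechanisms may use unlimited computation and may award partial contracts.

### A. Deterministic Mechanisms

**Lemma 7.** *Fix a truthful deterministic mechanism and $B_{-i}$. If tenant $i$ wins with $(s,b)$, then it wins with every $(e,c)$ such that $0<e\le s$ and*
$$0\le c<b\Big(1-\kappa\frac{s-e}s\Big)-\beta(s-e).$$

*Proof.* Let $(x,p)$ be the contract for the bid $(s,b)$, so $x\le s$ and $p\ge b$. A tenant of type $(e,c)$ can submit this bid and deliver $\min\{e,x\}$. Its shortfall is at most $s-e$, and its relative shortfall is at most $(s-e)/s$.

The hypothesis forces $1-\kappa(s-e)/s>0$. By (2), the tenant receives more than $c$. Truthful bidding must then also give positive utility, so the truthful bid wins. ∎

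In particular, the supremum of a tenant's winning costs cannot jump upward at a positive size, whatever the finite penalty rates. This is why the first stage cannot round the whole objective to a grid, as is done in [1], [3].

**Theorem 2.** *Let $\sigma\in(0,1]$ and $n\ge\lceil1/\sigma\rceil+1$. For any $W,\alpha>0$, no deterministic mechanism that is truthful under (2) has ratio below $\rho(\kappa,\tau,\sigma)$ on $\mathcal I_\sigma$.*

*Proof.* The bound 1 is trivial. We prove the other two bounds separately. Tenants that are not mentioned abstain.

*The bound $1+(1-\tau)\sigma$, for $\tau<1$.* Put $k=\lceil1/\sigma\rceil-1$ and $u=W/(2k+1)$. For $\delta>0$, let
$$b=\alpha\delta,\qquad c=b\big(1-\tau-(\kappa+1)\delta/u\big).$$
Take $\delta$ small enough that $c>0$ and $\alpha u\ge3b/\sigma$.

In instance $I$, tenants 1 and 2 both have type $(u,b)$. There are also $k$ *fillers* of size $2u$, with equal costs that sum to $b/\sigma-b$. Each filler costs at most $b$.

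An outcome that omits a filler, or omits both tenants 1 and 2, needs at least $u$ units of BES. It therefore costs at least $3b/\sigma$. Hence $OPT=b/\sigma$ and $I\in\mathcal I_\sigma$. If the ratio is at least 3, we are done. Otherwise one of the first two tenants wins, say tenant 1.

Form $I'$ by changing the type of tenant 1 to $(u-\delta,c)$. Since $c<b(1-\kappa\delta/u)-\beta\delta$, Lemma 7 shows that tenant 1 still wins.

In $I'$, omitting a filler again costs at least $3b/\sigma$. Every other outcome either includes tenant 2 or uses at least $\delta$ units of BES, and each of these options costs at least $b$. So again $OPT=b/\sigma$ and $I'\in\mathcal I_\sigma$. The mechanism also selects tenant 1, so its cost is at least $b/\sigma+c$. Its ratio is at least $1+\sigma c/b$, which tends to $1+(1-\tau)\sigma$ as $\delta\to0$.

*The bound $(1-\kappa)/\tau$, when it exceeds 1.* Choose $\nu$ with $\beta/(1-\kappa)<\nu<\alpha$, and an integer $m$ with $1/\sigma\le m\le n$. Take $m$ tenants of type $(W/m,\nu W/m)$. Then $OPT=\nu W$, and the instance lies in $\mathcal I_\sigma$.

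Suppose that one of them wins a contract $(x,p)$. Then $p\ge\nu W/m\ge\nu x$. If its true type were $(0,0)$, it could submit the same bid, deliver nothing, and receive $(1-\kappa)p-\beta x>0$. This contradicts truthfulness.

So nobody wins, and the ratio is at least $\alpha/\nu$. Let $\nu\downarrow\beta/(1-\kappa)$. ∎

Theorems 1 and 2 together show that (1) is the optimal deterministic ratio.

### B. Convex Fines

A contract may punish large shortfalls more steeply than small ones. This does not improve the worst case.

**Corollary 1.** *Replace the term $\beta(x-z)$ in (2) by $f(x-z)$, where $f$ is finite, nonnegative and convex, and $f(0)=0$. With the number of tenants unrestricted, the infimum of the deterministic truthful ratios on $\mathcal I_\sigma$ is $\rho(\kappa,f'(0^+)/\alpha,\sigma)$.*

*Proof.* Put $\beta=f'(0^+)$. Since $f(z)\ge\beta z$, the mechanism of Theorem 1 remains truthful.

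For any $\eta>0$, we have $f(z)\le(\beta+\eta)z$ for all small $z$. The proof of Theorem 2 uses only shortfalls of at most $\delta$ or $W/m$, and both can be made arbitrarily small. It therefore applies with the fine $\beta+\eta$. Let $\eta\to0$. ∎

Thus a quadratic fine, or a linear fine that starts after a tolerance band, gives the same optimal ratio as no fine at all.

### C. Randomized Mechanisms

**Theorem 3.** *Let $n\ge2$. Every mechanism that is universally truthful under (2) has ratio on $\mathcal I_1$ at least*
$$\max\Big\{1,\ \ \frac2{1+\tau}\cdot\frac{n-1}{n+3},\ \ \frac{1-\kappa}\tau\Big\}.$$

*Proof.* In the last instance of Theorem 2, no deterministic truthful mechanism selects any tenant. This gives the last term.

For the middle term, let $R$ be the ratio, which we may assume is finite. Take $0<\delta\le W/2$ with $(\kappa+1)\delta<W$, and put
$$a=\alpha\delta,\qquad b=\frac{(\alpha+\beta)\delta}{1-(\kappa+1)\delta/W}.$$
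Call $(W,b)$ the *full* type and $(W-\delta,a)$ the *short* type. By Lemma 7, in every realization, a tenant that wins as a full tenant still wins if it alone becomes short.

In instance $I_j$, tenant $j$ is full and the others are short. In $I_{ij}$, tenants $i$ and $j$ are full and the others are short. All these instances have $OPT\le b$.

Let $w_{ij}$ be the probability that $i$ wins in $I_{ij}$. Then $i$ wins in $I_j$ with probability at least $w_{ij}$, so $a\sum_{i\ne j}w_{ij}\le Rb$. Summing over $j$ and averaging, we find a pair with
$$w_{ij}+w_{ji}\le\frac{2Rb}{a(n-1)}.$$

If neither full tenant wins in $I_{ij}$, the social cost is at least $2a$. Indeed, it is $\alpha W$ with no winner, at least $a+\alpha\delta$ with one winner, and at least $2a$ with two or more. Therefore
$$Rb\ge2a(1-w_{ij}-w_{ji})\ge2a-\frac{4Rb}{n-1}.$$
This gives $R\ge\frac{2a}b\cdot\frac{n-1}{n+3}$, and $a/b\to1/(1+\tau)$ as $\delta\to0$. ∎

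For $0\le\tau\le1$ we have $(2-\tau)(1+\tau)/2\le9/8$. So when $n$ is unrestricted, universally truthful randomization improves on $\rho(\kappa,\tau,1)$ by a factor of at most $9/8$. It gives no improvement when $\tau=0$, when $\tau\ge1$, or when $(1-\kappa)/\tau$ is the largest term.

## VI. Related Works

The MEDR model is due to Zhang et al. [2], and the closest earlier result is the FPTAS of Chen et al. [1]. That mechanism follows the monotone rounding method of Briest et al. [3]. The method rests on the theory of critical payments for single-minded bidders, developed by Lehmann et al. [5] and by Mu'alem and Nisan [6]. Lemma 1 extends the usual critical-payment argument by condition (4).

Penalties for overstated capacity have been studied together with exact optimization. Dash et al. [7] add a penalty scheme to VCG for suppliers with private capacities. Prashanth et al. [8] give a compensation penalty for agents who overstate capacity in order to harm their rivals. These works choose a penalty that supports the desired allocation. We fix the penalty and determine the best allocation guarantee that it can support. We know of no earlier tight trade-off of this kind for knapsack procurement.

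Porter et al. [9] study agents who may fail to execute a task, and Ma et al. [10] use rewards and penalties to obtain reliable demand response. In those models delivery is uncertain, whereas our tenants know their capacities. Koumpis et al. [11] design penalties that restore incentive compatibility in two-stage energy markets.

The credit process in Algorithm 2, and Step 1 of Lemma 5, come from the primal-dual 2-approximation of Carnes and Shmoys [4], which uses the knapsack-cover inequalities of Carr et al. [12]. For $\tau=0$ and $\kappa=1$, our allocation rule is essentially theirs with a BES option added. The new ingredients are the Lipschitz-price FPTAS, its coupling with the clock, and the matching lower bounds.

## VII. Conclusions

For single-minded tenants, unpaid losers and contracts within the bids, we have determined the optimal deterministic ratio under every linear settlement rule (2). Whenever this ratio is finite, a fully polynomial mechanism attains it within $\epsilon$. Pro-rata payment alone guarantees a factor of 2. A fine equal to the BES price is necessary and sufficient for a truthful FPTAS. The exact ratio of universally truthful mechanisms remains open for $0<\tau<1$. Under pro-rata payment and with $n$ unrestricted, it lies between $2/(1+\tau)$ and $2-\tau$.

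## References

[1] J. Chen, D. Ye, S. Ji, Q. He, Y. Xiang and Z. Liu, "A truthful FPTAS mechanism for emergency demand response in colocation data centers," *IEEE INFOCOM*, 2019. arXiv:1901.02978.

[2] L. Zhang, S. Ren, C. Wu and Z. Li, "A truthful incentive mechanism for emergency demand response in colocation data centers," *IEEE INFOCOM*, 2015.

[3] P. Briest, P. Krysta and B. Vöcking, "Approximation techniques for utilitarian mechanism design," *SIAM Journal on Computing*, vol. 40, 2011.

[4] T. Carnes and D. B. Shmoys, "Primal-dual schema for capacitated covering problems," *Mathematical Programming*, vol. 153, 2015.

[5] D. Lehmann, L. I. O'Callaghan and Y. Shoham, "Truth revelation in approximately efficient combinatorial auctions," *Journal of the ACM*, vol. 49, 2002.

[6] A. Mu'alem and N. Nisan, "Truthful approximation mechanisms for restricted combinatorial auctions," *Games and Economic Behavior*, vol. 64, 2008.

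[7] R. K. Dash, P. Vytelingum, A. Rogers, E. David and N. R. Jennings, "Market-based task allocation mechanisms for limited-capacity suppliers," *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, vol. 37, 2007.

[8] Prashanth L. A., H. L. Prasad, N. Desai and S. Bhatnagar, "Mechanisms for hostile agents with capacity constraints," *AAMAS*, 2013.

[9] R. Porter, A. Ronen, Y. Shoham and M. Tennenholtz, "Fault tolerant mechanism design," *Artificial Intelligence*, vol. 172, 2008.

[10] H. Ma, V. Robu, N. Li and D. C. Parkes, "Incentivizing reliability in demand-side response," *IJCAI*, 2016.

[11] N. Koumpis, K. Kar, L. Tassiulas and M. Zampetakis, "Restoring incentive compatibility in two-stage energy markets with prosumers," arXiv:2606.25910, 2026.

[12] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *ACM-SIAM SODA*, 2000.
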